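# The Busier, the Blinder: the Curse of Load for Network Tomography and Boolean ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to learn a system of independent sources mixed by an arbitrary $0/1$ matrix. When the contributions are added, this is Vardi's network tomography problem. When they are combined by OR or XOR, it is Boolean Independent Component Analysis (ICA).

Suppose that each of $n$ sensors has load at most $\lambda$ and shares at most $D$ sources with other sensors, each of rate at least $\epsilon$. We show that the sample complexity of recovering the matrix is
$$c(\lambda)^{\lfloor\log_2D\rfloor+2}\,\epsilon^{-2}\log n$$
up to a factor $D^{O(\log\log D)}$, where $c(\lambda)$ is $\lambda$, $e^{\lambda}$ and $e^{4\lambda}$ for the three rules. No rank, anchor or randomness condition is imposed, and the algorithm runs in time polynomial in $n$ and its sample size. In particular, tomography with $m$ routes and loads up to $m$ takes $m^{(1+o(1))\log_2m}$ samples.

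Both bounds use the Poissonization of Anderson, Belkin, Goyal, Rademacher and Voss, which exchanges independent sources for a mixture. The upper bound also needs a new interpolation theorem for sparse subsets of the cube. As by-products we obtain shorter inclusion–exclusion formulas and the optimal order of the exponent in noisy population recovery.

## 1 Introduction

Many systems are observed through sensors that respond to hidden, independent events. Each event affects a fixed set of sensors, and a sensor reports only the combined effect of the events that reach it. One wants to know which sets occur, and how often.

This question has been studied in three largely separate communities.

- In network tomography [21], routes carry independent Poisson traffic and one sees the total on each link. Vardi showed that the rates are identifiable whenever the columns of the routing matrix are distinct and nonzero. Later work uses higher cumulants, for known routing [15] and for unknown routing [19].
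- In learning theory, Kearns et al. [14] showed that a layer of OR gates of fan-in $D$ on uniform bits can be learned exactly in time $D^{O(D)}\mathrm{poly}(n)$. Biased inputs were considered in [18].
- In quantum error correction, a detector error model is an XOR of independent faults, and one wants to learn it from syndromes [3].

In each case the parameters can be written in terms of the distribution by an inversion formula with up to $2^n$ terms. Identifiability is therefore understood. To our knowledge, the number of samples required for a general matrix has remained open in all three.

We approach this question through an idea of Anderson et al. [1]. They observed that the sum of a Poisson number of draws from a Gaussian mixture is a linear image of independent sources. They used this to learn mixtures by ICA, and to carry hard mixtures into ICA. The observation needs only a commutative way of combining the draws, and each of the three models above is exactly a Poissonized mixture on the cube. We can therefore move both algorithms and hard instances from the mixture to the sources.

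Our contributions are the following.

1. We give an algorithm for every $0/1$ mixing matrix, known or unknown, under all three rules.
2. We prove a lower bound that matches it up to a factor depending only on the fan-in. The proof is a Hellinger version of the embedding in [1].
3. We show that a measure on $k$ points of the cube is recovered from its moments of order $\log_2k$ with condition number $k^{O(\log\log k)}$. The best earlier bound we know is $k^{O(\log k)}$ [22].

We now state the results. Let $a_1,\dots,a_m\in\{0,1\}^n$ be distinct nonzero *columns*, which we also regard as subsets of $[n]$. Let $S_i\sim\mathsf{Poisson}(\nu(a_i))$ be independent, and put $Y=\sum_iS_ia_i$. A sample $X$ is obtained from $Y$ by one of three rules.

| Rule | $X_j$ | Rate representing a Bernoulli($p$) source | $c(\lambda)$ |
|---|---|---|---|
| SUM | $Y_j$ | not needed | $\lambda$ |
| OR | $\mathbf 1[Y_j>0]$ | $-\ln(1-p)$ | $e^{\lambda}$ |
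| XOR | $Y_j\bmod 2$ | $-\frac12\ln(1-2p)$, for $p<\frac12$ | $e^{4\lambda}$ |

The third column shows that, for the Boolean rules, Poisson sources are only a way of writing Bernoulli sources.

The *load* of sensor $j$ is $\lambda_j=\sum_{a\ni j}\nu(a)$. It is determined by the law of $X_j$ alone. A column is *shared* if it contains at least two sensors, and *private* otherwise. The model has *fan-in* $D$ if every sensor lies in at most $D$ shared columns. Throughout, $C$ denotes an absolute constant.

**Theorem 1 (Unknown matrix).** *Fix one of the three rules. Let $D\ge1$, $d=\lfloor\log_2D\rfloor+2$, $\lambda\ge2$, $0<\epsilon\le2^{-d}$ and $n\ge16d^2$. Consider the models with fan-in $D$ and loads at most $\lambda$ in which every shared column has rate at least $\epsilon$. Let $N^*$ be the least number of samples from which the set of shared columns can be found with probability $2/3$ in every such model. Then*
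$$\Big(\frac{c(\lambda)}{250}\Big)^{d}\,\frac{\ln n}{\epsilon^2}\;\le\;N^*\;\le\;\big(Cd^{10}c(\lambda)\big)^{d}\,\frac{\ln n}{\epsilon^2}.\tag{1}$$
*The upper bound holds for all $\epsilon\le1$ and $n\ge2$. It is attained by Algorithm 1, which also returns every rate to within $\epsilon/3$ and runs in time polynomial in $n$ and the right side of (1).*

**Theorem 2 (Known matrix).** *Suppose instead that a matrix of fan-in $D$ is given, that the rates are arbitrary nonnegative numbers with loads at most $\lambda$, and that all rates must be estimated to within $\epsilon/3$. The same statements hold for the worst such matrix, with $d=\lfloor\log_2(D+1)\rfloor+1$.*

For bounded fan-in these bounds agree up to constants. For growing fan-in their logarithms agree to first order whenever $\log c(\lambda)/\log\log D\to\infty$. Two cases are worth stating separately.

**Corollary 3.**

*(a) For networks with at most $m$ routes, $\mathrm{poly}(m)$ links and loads at most $m$, the worst-case sample complexity of estimating all rates to within $1/3$ is $m^{(1+o(1))\log_2m}$. If all rates are at least $1$, the same is true when the routes are unknown.*

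*(b) A layer of $n\ge\log_2D$ OR gates, each reading at most $D$ of a set of independent uniform bits, can be learned exactly from $D^{(1+o(1))D}\log n$ samples. Exact learning requires $D^{(1-o(1))D}$ samples.*

Part (b) shows that the dependence on the fan-in in [14] cannot be improved to $2^{O(D)}$.

The conditioning of the problem is controlled by the next theorem. We write $\|P\|_1$ for the sum of the absolute values of the coefficients of a polynomial $P$.

**Theorem 4 (Sparse interpolation).** *Let $k\ge3$, let $\mathcal C\subseteq\{0,1\}^n$ have at most $k$ points, and let $x\in\mathcal C$. Let $r\ge1$ be an integer with $2^{2^r}\ge\min(n,k)$. There is a multilinear polynomial $P$ with integer coefficients that equals $1$ at $x$ and $0$ on the rest of $\mathcal C$, and satisfies*
$$\deg P\le\log_2k,\qquad\|P\|_1\le k^{3r+1}.$$
*It can be computed in time $k^{O(r)}\mathrm{poly}(n)$.*

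That logarithmic order suffices for identification goes back to [13, 14]. The closest quantitative result is the partial identification method of Wigderson and Yehudayoff [22], which loses a factor $k^{O(\log k)}$. That loss would dominate (1) whenever $c(\lambda)=D^{o(1)}$, and it would hide the constant in Corollary 3(a).

Sharp bounds for real-valued underdetermined ICA in fixed dimension appear in [23, 24]. There, as in [1], the hardness comes from columns that crowd together. Our columns are distinct vertices of the cube, and the hardness comes from the load.

**Connection with inclusion–exclusion and population recovery.** Goaoc et al. [10] studied how far the inclusion–exclusion formula can be shortened for $n$ sets whose Venn diagram has $m$ regions. They obtained $m^{O(\log^2n)}$ terms with coefficients $\pm1$, and showed that the total weight of the coefficients may have to be $m^{2-o(1)}$. The related question of how large the Möbius function of a $k$-element lattice can be is listed as unsolved in the exercises of [20, Chapter 3].

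**Corollary 5.** *Every such family of sets has an inclusion–exclusion formula with integer coefficients of total absolute value $m^{O(\log\log n)}$. In every lattice $L$ with $k$ elements, $\sum_y|\mu_L(\hat0,y)|\le k^{O(\log\log k)}$.*

Our method also says something about the mixture itself. In noisy population recovery, a point is drawn from a distribution $\pi$ on $k$ points of $\{0,1\}^n$, and each bit is flipped independently with known probability $(1-\mu)/2$. Following [17, 22], De, Saks and Tang [6] gave an algorithm that is polynomial in $k$, with an exponent polynomial in $1/\mu$.

**Theorem 6.** *Let $0<\mu\le1/2$. Suppose that a set of $k$ points supporting $\pi$ is given, or that all nonzero masses are at least $3\epsilon$. Then all masses can be estimated to within $\epsilon$, with probability $2/3$, in time $k^{O(\log(1/\mu))}\mathrm{poly}(n,1/\epsilon)$. For $\epsilon=1/(3k)$, $k^{\Omega(\log(1/\mu))}$ samples are necessary.*

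These two results are proved in the appendices.

**Discussion.** The number of sensors enters (1) only through a logarithm, and the total number of sources does not enter at all. The cost comes from traffic at a single sensor: each doubling of the fan-in costs another factor of $c(\lambda)$.

One gap remains. We do not know whether $d^{10}$ in (1) can be replaced by a constant. At bounded load, we therefore place the dependence on $D$ only between polynomial and $D^{O(\log\log D)}$. Likewise, Corollary 5 improves the upper bounds for those two problems without deciding whether they are polynomial.

## 2 Preliminaries

**Poissonized mixtures.** Samples lie in one of the commutative monoids $(\mathbb N^n,+)$, $(\{0,1\}^n,\vee)$ and $(\{0,1\}^n,\oplus)$. We write $*$ for convolution of finite signed measures in the relevant monoid.

Regard $\nu$ as a measure on the cube with total mass $\Lambda$. Draw $R\sim\mathsf{Poisson}(\Lambda)$ points independently from the mixture $\nu/\Lambda$. The numbers of times that the different columns are drawn are independent Poisson variables with means $\nu(a)$. This is the fact on which [1] rests. Combining the $R$ points in the monoid therefore produces a sample of our model, whose law is
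$$P_\nu=e^{-\Lambda}\sum_{r\ge0}\frac{\nu^{*r}}{r!}.\tag{2}$$
Mass placed on the zero vector has no effect, and $P_{\nu+\nu'}=P_\nu*P_{\nu'}$.

**Moments.** For nonempty $I\subseteq[n]$, the corresponding moment of the unnormalized mixture is
$$M(I)=\sum_a\nu(a)\prod_{j\in I}a_j .$$

**Hellinger distance.** Put $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$ and $\alpha=1-H^2/2$. We use two standard facts about testing $P$ against $Q$ from $N$ samples [4]. Under the uniform prior, every test errs with probability at least $\alpha^{2N}/4$. Also,
$$d_{TV}(P^{\otimes N},Q^{\otimes N})^2\le1-\alpha^{2N}\le NH^2.$$

## 3 Learning the sources through their mixture: The basic idea

Formula (2) is an exponential. Taking logarithms of suitable expectations undoes it and exposes the moments of the mixture. The resulting identities are known in each setting; see [15] for SUM, [14, 18] for OR, and [3, 12] for XOR.

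**Lemma 7.** *Let $I\subseteq[n]$ be nonempty.*

- *Under SUM, $M(I)$ is the joint cumulant of $(X_j)_{j\in I}$.*
- *Under OR, put $q_J=\Pr(X_j=0\text{ for all }j\in J)$. Then $q_J\ge e^{-\lambda|J|}$ and $M(I)=\sum_{J\subseteq I}(-1)^{|J|}\ln q_J$.*
- *Under XOR, put $q_J=\mathbb E(-1)^{\sum_{j\in J}X_j}$. Then $q_J\ge e^{-2\lambda|J|}$ and $M(I)=2^{-|I|}\sum_{J\subseteq I}(-1)^{|J|}\ln q_J$.*

*Proof.* Under SUM the cumulant generating function is $\sum_a\nu(a)(e^{\langle t,a\rangle}-1)$. Differentiate once in each $t_j$, $j\in I$.

Under OR and XOR we have, respectively,
$$\ln q_J=\sum_a\nu(a)\Big(\prod_{j\in J}(1-a_j)-1\Big),\qquad\ln q_J=\sum_a\nu(a)\Big(\prod_{j\in J}(1-2a_j)-1\Big).$$
Only columns meeting $J$ contribute, and their total rate is at most $\lambda|J|$. This gives the lower bounds on $q_J$. The formulas for $M(I)$ follow from
$$\sum_{J\subseteq I}(-1)^{|J|}\prod_{j\in J}u_j=\prod_{j\in I}(1-u_j).\qquad∎$$

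**A known list of columns.** Fix a sensor $j$. Let $\nu_j$ be the restriction of $\nu$ to the columns containing $j$, viewed as a measure on the other $n-1$ coordinates. It has at most $D$ nonzero support points, and its mass at zero is the private rate. For a polynomial $P=\sum_I\beta_I\prod_{i\in I}x_i$ in these coordinates,
$$\sum_x\nu_j(x)P(x)=\sum_I\beta_I\,M(I\cup\{j\}).\tag{3}$$
If we have a short list containing the support, Theorem 4 provides a $P$ for which the left side is any desired single mass.

**An unknown list.** We find the list one coordinate at a time, as in [7]. Marginalizing $\nu_j$ does not enlarge its support, and (3) applies equally to its marginals.

> **Algorithm 1.** Recover the columns and their rates.
>
> *Input:* $D$, $\lambda$, $\epsilon$, and samples of $X$.
>
> For each sensor $j$, set $L_0=\emptyset$. For $t=0,\dots,n-2$:
>
> 1. Let $\mathcal C=(L_t\times\{0,1\})\cup\{0^{t+1}\}$. If $|L_t|<D$, add the string $0^t1$.
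> 2. For each $x\in\mathcal C$, compute the polynomial of Theorem 4 with $k=2^d-1$ and $r=\lceil\log_2d\rceil$.
> 3. Evaluate the right side of (3) for this polynomial, using the estimates $\widehat M$ of Lemma 8. Call the result $\hat\nu(x)$.
> 4. Let $L_{t+1}=\{x\in\mathcal C:x\ne0,\ \hat\nu(x)>\epsilon/2\}$. Halt with failure if $|L_{t+1}|>D$.
>
> *Output:* for each $j$, the strings in $L_{n-1}$ with a $1$ inserted at position $j$, together with the last estimates $\hat\nu$.

## 4 Correctness of the Algorithm

We first bound the cost of estimating the moments.

**Lemma 8.** *Let $d\ge2$, $\lambda\ge2$ and $0<\eta\le1$. From*
$$N=O\big(d^2\,(4d^4c(\lambda))^d\,\eta^{-2}\ln n\big)$$
*samples one can define estimates such that, with probability $2/3$, $|\widehat M(I)-M(I)|\le\eta$ for all $I$ with $1\le|I|\le d$. Each estimate takes time $\mathrm{poly}(2^d)N$ to compute.*

*Proof.* There are at most $(n+1)^d$ sets of size at most $d$, so the union bound costs a factor $O(d\ln n)$.

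For the Boolean rules, it suffices by Lemma 7 to estimate every $q_J$ with relative error $\theta=2^{-d-1}\eta$. Under OR, the multiplicative Chernoff bound achieves this with $O(\theta^{-2}e^{\lambda d}d\ln n)$ samples. Under XOR, Hoeffding's inequality achieves it with $O(\theta^{-2}e^{4\lambda d}d\ln n)$ samples.

Under SUM, let $s=|I|$. If $s=1$, the coordinate itself is an unbiased estimate with variance at most $\lambda$. For $s\ge2$ we use Good's formula [11]. Take $s$ independent samples, let $\omega=e^{2\pi i/s}$, and put
$$U_j=\sum_{l=1}^s\omega^lX_j^{(l)},\qquad Z=\frac1s\prod_{j\in I}U_j .$$
The joint cumulants of $U$ of order $h$ are those of $X$ multiplied by $\sum_l\omega^{lh}$. This factor is $0$ for $1\le h<s$ and $s$ for $h=s$. Hence $\mathbb EZ=M(I)$.

Since $\sum_l\omega^l=0$, we may center each $X_j^{(l)}$. The $2s$-th central moment of $\mathsf{Poisson}(\lambda_j)$ is the sum of $\lambda_j^{\#\text{blocks}}$ over the partitions of $[2s]$ without singletons. It is thus at most $(2s)^{2s}\lambda^s$. By the inequalities of Hölder and Minkowski,
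$$\mathbb E|Z|^2\le s^{2s}(2s)^{2s}\lambda^s\le(4d^4\lambda)^d .$$
A median of $O(d\ln n)$ means of independent copies of $\operatorname{Re}Z$ now gives the claim. ∎

*Proof of the upper bounds in Theorems 1 and 2.* The polynomials in step 2 have degree at most $\log_2(2^d-1)<d$. So (3) involves only moments of order at most $d$. Their norms are at most
$$2^{d(3\log_2d+4)}=(16d^3)^d=:K.$$
Apply Lemma 8 with $\eta=\epsilon/(3K)$. The number of samples is at most the right side of (1). Assume from now on that all the moment estimates are accurate.

We claim that $L_t$ is exactly the set of nonzero length-$t$ prefixes of the support of $\nu_j$. This holds for $t=0$. Suppose it holds for $t$.

If $|L_t|=D$, every shared column through $j$ already has a nonzero prefix, so $0^t1$ is not a prefix. In both cases of step 1, therefore, $\mathcal C$ contains all prefixes of length $t+1$. Moreover $|\mathcal C|\le2D+1\le2^d-1$, so Theorem 4 applies.

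By (3), each $\hat\nu(x)$ is within $K\eta=\epsilon/3$ of the mass of the prefix $x$. A nonzero prefix has mass either $0$ or at least $\epsilon$. Step 4 thus produces the correct $L_{t+1}$, which proves the claim. The last iteration gives the columns through $j$ and their rates, including the private rate.

There are fewer than $n^2$ iterations, and each evaluates at most $2^dK$ moments. This gives the running time.

If the matrix is known, $\nu_j$ is supported on a known list of at most $D+1$ points. For the $d$ of Theorem 2 we have $D+1\le2^d-1$, and one application of steps 2 and 3 per sensor suffices. ∎

## 5 Conditioning of Sparse Mixtures on the Cube

A *literal* is one of the functions $x_i$ and $1-x_i$. A *term* is a product of literals on distinct coordinates, and its *length* is the number of literals.

The following lemma shortens a term. For $\tau=2$ it is a form of the halving argument [16], with runs counted by the positions of their mistakes as in [2]. Our gain comes from applying it repeatedly at different values of $\tau$.

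**Lemma 9.** *Let $|\mathcal C|\le k$ and $\tau\ge2$, and let $Q=\ell_1\cdots\ell_s$ be a term. On $\mathcal C$, $Q$ equals a sum, with signs $\pm1$, of at most*
$$\sum_{t\le\ln k/\ln\tau}\binom st$$
*terms. Each has length at most $\tau\ln k$. For $\tau=2$, each has length at most $\log_2k$.*

*Proof.* We process the literals in order. Before step $i$ we hold a signed sum of expressions $R\,\ell_i\cdots\ell_s$ that equals $Q$ on $\mathcal C$. Initially there is one expression, with $R=1$. For each expression let $\mathcal C_R=\{y\in\mathcal C:R(y)=1\}$. Whenever $\mathcal C_R$ becomes empty, we discard the expression.

- If $\ell_i$ vanishes on more than a $1/\tau$ fraction of $\mathcal C_R$, replace $R$ by $R\ell_i$.
- Otherwise write $\ell_i=1-(1-\ell_i)$ and split the expression in two. In the first, $R$ is unchanged. In the second, the sign is reversed and $R$ becomes $R(1-\ell_i)$. We call the second a *flip* at $i$.

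A flip multiplies $|\mathcal C_R|$ by at most $1/\tau$. A surviving expression has therefore made at most $\ln k/\ln\tau$ flips. The procedure is deterministic apart from the choice of whether to flip, so an expression is determined by its set of flip positions. This proves the bound on the number of terms.

Every literal appended to $R$, in either case, multiplies $|\mathcal C_R|$ by at most $1-1/\tau$. A surviving term of length $h$ thus satisfies $k(1-1/\tau)^h\ge1$. This proves both bounds on the length. ∎

*Proof of Theorem 4.* For each point of $\mathcal C$ other than $x$, choose a coordinate in which it differs from $x$. The literals that agree with $x$ on the chosen coordinates form a term equal to the indicator of $x$ on $\mathcal C$. Put $\tau_i=2^{2^i}$. The length of this term is at most $\min(n,k)\le\tau_r\ln k$.

Suppose that a term has length $s\le\tau^2\ln k$, and put $u=\ln k/\ln\tau$. The number of terms produced by Lemma 9 is at most
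$$\sum_{t\le u}\binom st\le\tau^{2u}\sum_t\binom st\tau^{-2t}=k^2(1+\tau^{-2})^s\le k^3 .$$
Since $\tau_{i+1}=\tau_i^2$, a term of length at most $\tau_{i+1}\ln k$ can thus be replaced by at most $k^3$ terms of length at most $\tau_i\ln k$.

Do this to every term, for $i=r-1,\dots,0$ in turn. The last round has $\tau_0=2$. We end with at most $k^{3r}$ signed terms, each of length at most $\log_2k$. Expanding the factors $1-x_i$ turns each term into at most $k$ signed monomials. All the steps are explicit and take the stated time. ∎

## 6 The curse of load

We now carry a hard pair of mixtures into the source model. Let $\Pi=P_{\rho\sum_j\delta_{e_j}}$ be the law produced by private sources of rate $\rho>0$ on $d$ sensors. It is a product measure of full support. For a distribution $p$ on the cube, $p*\Pi$ is a mixture of identical noisy components. It plays the part that the Gaussian mixture plays in [1].

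The embedding in [1] gives every draw its own copy of the noise and adds up total variation distances. Here the noise counts toward the load, so we can afford only one copy. We also need Hellinger distance, in order not to lose a square root. Differentiating (2) meets both needs.

**Lemma 10 (Poissonization preserves closeness).** *Let $p,q$ be distributions on $\{0,1\}^d$, let $\Lambda>0$, and put $g=(q-p)*\Pi$. Then*
$$H^2(P_{\Lambda p}*\Pi,\;P_{\Lambda q}*\Pi)\le\frac{\Lambda^2}4\sum_z\frac{g(z)^2}{\Pi(z)}.$$

*Proof.* For $t\in[0,1]$ let $Q_t=P_{\Lambda((1-t)p+tq)}$ and $F_t=Q_t*\Pi$. Since $Q_t(0)>0$, $F_t$ is positive everywhere. By (2),
$$\dot F_t=\Lambda\,Q_t*g .$$
The Cauchy–Schwarz inequality gives $(Q_t*g)^2\le(Q_t*\Pi)\cdot(Q_t*(g^2/\Pi))$ pointwise. Convolution with $Q_t$ preserves total mass, so
$$\sum_z\frac{\dot F_t(z)^2}{F_t(z)}\le\Lambda^2\sum_z\frac{g(z)^2}{\Pi(z)}.$$
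Finally, $(\sqrt{F_1}-\sqrt{F_0})^2\le\int_0^1\dot F_t^2/(4F_t)\,dt$ at every point. Sum over the points. ∎

We apply this to the classical pair of distributions that agree on all moments of order below $d$. Let $p$ and $q$ be uniform on the vectors of even and odd weight, and let $\Lambda=2^{d-1}\epsilon$. Call the two resulting models the *even block* and the *odd block*.

Each block has a source of rate $\epsilon$ for every nonzero vector of its parity, in addition to the private sources of rate $\rho$. For $d\ge2$, both have fan-in $2^{d-2}$ and loads $2^{d-2}\epsilon+\rho$. Their sets of shared columns differ.

**Lemma 11.** *The two blocks satisfy $H^2\le\epsilon^2b^d/4$, where*
$$b=\frac1\rho\ \ \text{(SUM)},\qquad b=\frac1{e^\rho-1}\ \ \text{(OR)},\qquad b=\frac4{e^{4\rho}-1}\ \ \text{(XOR)}.$$

*Proof.* We have $\Lambda(p-q)=\epsilon(\delta_0-\delta_1)^{\otimes d}$. Write $\Pi=\gamma^{\otimes d}$. The bound of Lemma 10 factors over the coordinates and equals $\epsilon^2b^d/4$, with
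$$b=\sum_z\frac{(\gamma(z)-(\delta_1*\gamma)(z))^2}{\gamma(z)}.$$

Under SUM, $(\delta_1*\gamma)(z)/\gamma(z)=z/\rho$, which has variance $1/\rho$.

Under OR, $\gamma(0)=e^{-\rho}$ and $\delta_1*\gamma=\delta_1$. So $b=1/\gamma(1)-1$.

Under XOR, $\gamma$ has masses $(1\pm e^{-2\rho})/2$, and convolution with $\delta_1$ exchanges them. So $b=4e^{-4\rho}/(1-e^{-4\rho})$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Take $\rho=\lambda-1\ge1$. In all three cases $b\le1$ and $b\le250/c(\lambda)$. Since $\epsilon\le2^{-d}$, the loads are at most $\lambda$.

Form $B=\lfloor n/d\rfloor$ disjoint groups of $d$ sensors. The assumption $n\ge16d^2$ gives $B\ge2\sqrt n$. On each group, independently, place the even or the odd block with equal probability.

For Theorem 1, all these models are admissible because $2^{d-2}\le D$. For Theorem 2, the given matrix consists of all nonzero vectors within each group. Its fan-in is $2^{d-1}-1\le D$. In either setting, a correct answer reveals the parity of every block.

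Lemma 11 gives $\alpha\ge1-\epsilon^2b^d/8\ge\exp(-\epsilon^2b^d/4)$. With $N$ samples, the best test for one block therefore errs with probability at least $\xi/4$, where $\xi=\exp(-N\epsilon^2b^d/2)$.

The blocks and their data are independent, so the posterior factors. No procedure finds all the parities with probability greater than $(1-\xi/4)^B\le e^{-B\xi/4}$. Success probability $2/3$ forces $\xi<2/B\le n^{-1/2}$. Hence
$$N\ge\frac{\ln n}{\epsilon^2b^d},$$
which is at least the left side of (1). ∎

*Proof of Corollary 3.* Distinguishing the two blocks with probability $2/3$ requires total variation distance at least $1/3$. By Lemma 11, for any $\epsilon$ and $\rho$, it requires
$$N\ge\frac4{9\epsilon^2b^d}.\tag{4}$$

(a) The upper bound follows from Theorems 1 and 2 with $D=\lambda=m$ and $\epsilon=1$. For the lower bound take $d=\lfloor\log_2m\rfloor$, $\epsilon=1$ and $\rho=m/2$. There are fewer than $m$ routes, the loads are at most $m$, and (4) gives $N\ge\frac49(m/2)^d$.

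(b) A uniform bit is a source of rate $\ln2$. Merge inputs that feed the same gates, so that all rates are multiples of $\ln2$. Apply Theorem 1 with $\epsilon=\ln2$ and $\lambda=D\ln2$, and round the estimated rates. Since $c(\lambda)^d\le(4D)^D$, this gives the upper bound.

For the lower bound take $d=\lfloor\log_2(D/\log_2D)\rfloor$, $\epsilon=\ln2$ and $\rho=(D-2^{d-2})\ln2$. In both blocks every gate reads exactly $D$ bits. The blocks have different values of $M([d])$, so by Lemma 7 they generate different distributions. Here $1/b=2^{(1-o(1))D}$, and (4) gives the claim. ∎

## Appendix A: Proof of Corollary 5

Let $F_1,\dots,F_n$ be the sets. Let $\mathcal C$ consist of $0$ and the membership vectors of the $m$ regions of their union. Let $P$ be the polynomial of Theorem 4 for $x=0$. Its constant term is $1$, so $1-P=\sum_{I\ne\emptyset}\beta_I\prod_{i\in I}x_i$. Evaluating this at the membership vector of an arbitrary element gives
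$$\mathbf 1_{F_1\cup\dots\cup F_n}=\sum_{I\ne\emptyset}\beta_I\,\mathbf 1_{\bigcap_{i\in I}F_i}.$$
This is an inclusion–exclusion formula with $\sum_I|\beta_I|\le(m+1)^{O(\log\log n)}$.

For a lattice $L$, represent $x\in L$ by the vector $(\mathbf 1[y\le x])_{y\in L}$. These vectors are distinct, and on them the monomial indexed by $I\subseteq L$ equals $\mathbf 1[\bigvee I\le x]$. Apply Theorem 4 to $\hat0$ and group the monomials by their joins. We obtain
$$\mathbf 1[x=\hat0]=\sum_{y\le x}\beta_y\quad\text{for all }x\in L,\qquad\sum_y|\beta_y|\le k^{O(\log\log k)}.$$
The first identity is the recursion that defines the Möbius function [8]. Hence $\beta_y=\mu_L(\hat0,y)$. ∎

## Appendix B: Proof of Theorem 6

Suppose first that a supporting set of $k\ge2$ points is given. After a translation, we may assume that the mass to be estimated is $\pi(0)$. We use the filter of Lovett and Zhang [17] to suppress distant points, and Lemma 9 to cancel the others.

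Put $a=1+\log_2(4/\mu^2)$, and define $w$ by $e^{\mu^2w/4}=8k^a/\epsilon$. Call a point of the given set *far* if its weight is at least $w$, and *near* otherwise.

**Far points.** Let $T$ be the noise operator with correlation $\mu$ [9], and let $T_J$ apply the noise only to the coordinates in $J$. Let $F(y)$ be the indicator that $|y\cap x|<|x|/2$ for every far $x$, and put $h=TF$. Hoeffding's inequality [5] gives
$$h(x)\le e^{-\mu^2w/2}\ \text{ for far }x,\qquad h(0)\ge1-ke^{-\mu^2w/2}\ge1-\epsilon/8 .$$

**Near points.** Apply the procedure of Lemma 9 to $\prod_{i=1}^n(1-x_i)$, with $\tau=2$ and with $\mathcal C$ the set of near points. A flip at $i$ appends the literal $x_i$. So the flip positions of a surviving term all lie in one near point, and there are at most $\log_2k$ of them. With $z=\mu^2/4$, the number of terms at every stage is at most
$$k\sum_{t\le\log_2k}\binom{\lfloor w\rfloor}t\le k\,z^{-\log_2k}e^{zw}=k^ae^{\mu^2w/4}=\frac{8k^{2a}}\epsilon=:K .$$
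Let $P$ be the resulting signed sum. It is the indicator of $0$ on the near points, and $|P|\le K$ on the cube. Hence
$$\Big|\sum_x\pi(x)h(x)P(x)-\pi(0)\Big|\le\frac\epsilon8+Ke^{-\mu^2w/2}=\frac\epsilon4 .\tag{5}$$

**Estimation.** Let $Q$ be a term of $P$, and let $J$ be its set of coordinates, so that $|J|\le\log_2k$. Put $\phi_Q=T_J^{-1}(Q\cdot T_JF)$. Multiplication by $Q$ commutes with the noise outside $J$, so $T\phi_Q=Qh$. The expectation of $\phi_Q$ on a noisy sample is therefore $\sum_x\pi(x)h(x)Q(x)$.

The inverse of the one-bit noise operator has norm $1/\mu$ on bounded functions. Thus $|\phi_Q|\le k^{\log_2(1/\mu)}$. Evaluating $\phi_Q$ takes time $\mathrm{poly}(n,k)$.

The signed sum of the $\phi_Q$ is an unbiased estimate of the sum in (5), and it is bounded by $k^{O(\log(1/\mu))}/\epsilon$. Averaging it over $k^{O(\log(1/\mu))}\epsilon^{-4}\log(1/\delta)$ samples gives $\pi(0)$ to within $\epsilon$ with probability $1-\delta$. A union bound covers all $k$ masses.

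If no supporting set is given, grow the list of prefixes as in Algorithm 1. At each step there are at most $2k$ candidates, and we keep those whose estimated mass exceeds $3\epsilon/2$. Taking $\delta=1/(6kn)$ makes all the steps succeed with probability $2/3$.

**Lower bound.** Let $d=\lfloor\log_2k\rfloor\le n$, and take the uniform distributions on the even and the odd vectors of $\{0,1\}^d$, padded with zeros. Their masses differ by $2^{1-d}\ge2/k$, so estimates to within $1/(3k)$ distinguish them. After noise, their laws on the $d$ coordinates are $2^{-d}(1\pm\mu^d(-1)^{|y|})$. These satisfy $H^2\le2\mu^{2d}$. Hence $\Omega(\mu^{-2d})$ samples are necessary. ∎
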